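# How Deep Must a Transformer Be to Run an Interactive Learning Algorithm?

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu, Wang and Yao (2026) proved that a frozen causal Transformer can execute any Lipschitz interactive learner for $H$ turns, using one block per turn. Under the same assumptions, we show that $O(H/k)$ blocks suffice for every $k\le H$. Each block evaluates copies of the learner's update network in parallel and adds only $O(\log 2k)$ layers to it. In fixed state dimension, widening the feed-forward network by $H^\eta$, for any $\eta>0$, reduces the number of blocks to $O(H/\log H)$ and the residual width from $O(H)$ to $O(\log H)$. For an $L$-Lipschitz update, polynomial widening gives $O(1+H\log L/\log H)$ blocks, a constant for nonexpansive learners such as Q-learning. Conversely, for $1<L\le2$, a scalar learner requires $\Omega(H\log L/\log H)$ layers in every softmax Transformer with polynomial width and at most exponentially large weights. For piecewise-affine learners the bounds meet: at width $H^\eta\le W\le 2^H$, the worst-case number of layers is $\Theta(H/\log W)$.

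## 1 Introduction

A language-model agent learns from a transcript that it helps to produce. It acts, reads the result, and acts again, all with fixed parameters. Wu, Wang and Yao (2026) call this regime Agentic In-Context Learning and describe a learner by a state, an update and a decision rule. Their main theorem compiles every regular learner into a causal Transformer of depth $O(H)$, where $H$ is the horizon. They obtain constant depth when the state is a function of a sum of per-turn statistics. For general recursions, Q-learning included, their guarantee remains linear.

There are two easy ways to lower the number of blocks, and neither gives an efficient shallow network. Stacking several updates in one feed-forward network leaves the number of sequential layers unchanged. Applying a universal approximator to the entire transcript costs exponential width, even when the update is a tiny network. We therefore count every layer, and measure width relative to the network for a single update. Our question is:

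> *How much sequential depth does a Transformer need to execute an interactive learner, and how much of that depth can be exchanged for width?*

We make three contributions:

- **A sublinear-depth compiler (Section 4).** Every regular learner compiles into $3\lceil H/k\rceil+4$ single-head blocks. If one update takes $D_0$ layers, the total is $O((H/k)(D_0+\log 2k))$ layers, in place of $\Theta(HD_0)$. No contraction, smoothness or additive structure is needed.
- **An unconditional lower bound (Section 5.1).** At polynomial width, our bound on the number of blocks is also a worst-case lower bound on the number of layers.
- **An exact depth-width law (Section 5.2).** For piecewise-affine learners we remove the $\log 2k$ term, which determines the optimal depth up to a constant factor.

## 2 Related Work

**Transformers that execute recursions.** The closest result is the compilation theorem of Wu et al. (2026), whose framework, prompt and error criterion we use. Liu et al. (2023) simulate finite automata in logarithmic depth by composing transition tables. A direct discretization of an $L$-Lipschitz recursion in dimension $d$ has at least $L^{\Omega(Hd)}$ states, so that method is exponentially wide for fixed $L>1$. Universality theorems (Yun et al., 2020; Furuya et al., 2026) do not bound size in terms of the cost of one update. Anand et al. (2026) run online Q-learning in constant depth by feeding latent state tokens back into the context, which the present model does not allow.

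**Parallel evaluation of nonlinear recurrences.** Gonzalez et al. (2025) show that parallel Newton methods are fast for predictable systems and badly conditioned for chaotic ones. Vargas et al. (2026) describe how, under an assumed linear convergence rate, the iteration count of time-parallel solvers grows with the Lyapunov exponent times the horizon. They avoid this growth by computing a shadow orbit, whereas we must follow the learner's own trajectory. Merrill et al. (2026) show that polynomial-precision ReLU recurrences can solve P-complete problems, a conditional obstacle to polylogarithmic depth.

**Sources of the construction.** Tabulating and interpolating the evolution over time slices goes back to Nievergelt (1964). Correcting all slices iteratively is the principle of parareal (Lions et al., 2001). We compose tables with the scan of Hillis and Steele (1986), and our staggered precision schedule resembles on-line arithmetic (Trivedi and Ercegovac, 1977). Our addition is a scheme of shrinking local tables with clipped corrections. It converges for all Lipschitz updates, tolerates an inexact update network, and fits in one weight-tied ReLU block.

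**Depth lower bounds.** Counting oscillations of an iterated fold is due to Telgarsky (2016). Replacing a network by a rational function through Newman's theorem (1964) follows Paturi and Saks (1994) and Telgarsky (2017). We apply these methods to softmax attention to show that the compiler is close to optimal.

## 3 Interactive Learners and Compilation Cost

### 3.1 Interactive learning algorithm

An episode starts from a record $h_0=x_0$. At turn $t$, the learner picks an action $a_t$ from a finite set $\mathcal A$ and receives $x_t$, giving the history $h_t=(h_{t-1},a_t,x_t)$. Its recursion is

$$
s_1=U_0(x_0),\qquad a_t\sim G_t(\cdot\mid s_t),\qquad s_{t+1}=U(s_t,a_t,x_t). \tag{1}
$$

Here $G_t$ is the softmax of logits $\ell(s_t)$ over the legal actions, and the legality mask is supplied to the decoder. As in Wu et al., time dependence is handled by a turn counter in the state. We identify actions and records with their encodings. All norms are sup norms.

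**Definition 3.1 (Regular learner).** States, records and actions lie in $[-1,1]^d$, $[-1,1]^{d_x}$ and $[-1,1]^{d_a}$. The maps $U_0,U,\ell$ are Lipschitz on these cubes, and $U_0,U$ take values in the state cube. We write $L\ge1$ for a Lipschitz constant of $U$ in the state, and $L_\ell\ge1$ for one of $\ell$.

These are the assumptions of Wu et al. in normalized form. Compact encodings can be rescaled, and the maps can be extended coordinatewise (McShane, 1934) and clipped.

### 3.2 Transformers and their resources

The prompt starts with $[x_0,\mathtt{SUM},\mathtt{ACT}]$, and each turn appends $[a_t,x_t,\mathtt{SUM},\mathtt{ACT}]$. A token is embedded as an affine function of its content plus a positional vector. The logits are read linearly from the last $\mathtt{ACT}$ token.

A *block* is a residual causal softmax-attention sublayer followed by a residual position-wise ReLU network, without layer normalization. The number of *layers* is the number of attention sublayers plus the number of hidden ReLU layers, counting every application of a tied block. The *width* bounds the residual dimension, hidden widths, head dimensions and number of heads.

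Fix $\epsilon\in(0,1)$ and put

$$
\Lambda_j=\sum_{i=0}^{j-1}L^i,\qquad \delta=\frac{\epsilon}{16L_\ell\Lambda_H}. \tag{2}
$$

Let $\widehat U_0,\widehat U$ be any ReLU networks within $\delta$ of $U_0,U$ on the cubes, and let $\widehat\ell$ be one within $\epsilon/16$ of $\ell$. Let $D_0\ge1$ bound their numbers of hidden layers, and let $W_0\ge d+d_x+d_a+|\mathcal A|$ bound their widths.

Up to constants, the error analysis of Wu et al. asks for these same accuracies. With such networks, their Transformer has $H+1$ blocks, $\Theta(HD_0)$ layers, three heads, and residual width $O(H+d+d_x+d_a+|\mathcal A|)$.

## 4 Compiling Interactive Learners in Sublinear Depth

The following theorem has a free parameter $k$, the number of turns processed together. Appendix A contains the proof.

**Theorem 4.1 (Depth-width compilation).** *Fix $H$, a regular learner, $\epsilon\in(0,1)$, and approximators as in Section 3.2. For an integer $1\le k\le H$, set*

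$$
n=\lceil H/k\rceil,\qquad \Xi=2kL^k(L_\ell/\epsilon)^{1/n}.
$$

*There is a frozen single-head causal Transformer with $3n+4$ blocks, $3n$ of them tied, such that*

$$
\max_{1\le t\le H}\ \sup_{\text{legal }h_{t-1}}\operatorname{TV}\big(\pi_\theta(\cdot\mid \operatorname{Prompt}(h_{t-1})),\,G_t(\cdot\mid s_t(h_{t-1}))\big)\le\epsilon. \tag{3}
$$

*Its residual width is $O(k(d+d_x+d_a)+|\mathcal A|)$. Each feed-forward network has $D_0+O(\log 2k)$ hidden layers and width at most $\Xi^{O(d)}W_0$. The implied constants are absolute. All weights are bounded by a polynomial in this width bound, $H$, $D_0$, $\log(1/\epsilon)$ and the largest weight of the approximators.*

Table 1 lists the main cases. Each follows by substituting $k$ into the theorem.

**Table 1.** Compilation cost for fixed dimensions, $L=O(1)$ and $L_\ell/\epsilon\le\operatorname{poly}(H)$. In the second row, $\eta>0$ is arbitrary and $c>0$ is small in terms of $\eta,d,L$.

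| Learners and choice of $k$ | Blocks | Layers per block | Feed-forward width $/\,W_0$ | Residual width |
|---|---|---|---|---|
| All (Wu et al., 2026) | $H+1$ | $D_0+O(1)$ | $O(1)$ | $O(H)$ |
| All, $k=\lceil c\log H\rceil$ | $O(H/\log H)$ | $D_0+O(\log\log H)$ | $O(H^\eta)$ | $O(\log H)$ |
| All, $k=\min\{H,\lceil\frac{\log H}{\log L}\rceil\}$ | $O\big(1+\frac{H\log L}{\log H}\big)$ | $D_0+O(\log 2k)$ | $\operatorname{poly}(H)$ | $O(k)$ |
| $L=1+O(\frac{\log H}{H})$, $k=H$ | $7$ | $D_0+O(\log H)$ | $\operatorname{poly}(H)$ | $O(H)$ |
| All, $k=H$ | $7$ | $D_0+O(\log H)$ | $\delta^{-O(d)}$ | $O(H)$ |

**Idea of the construction.** We cut the transcript into segments of $k$ turns, each holding a guess for its own trajectory. In one block, every segment tabulates its updates in a small box around that guess and composes the tables. It then corrects the guess, starting from its predecessor's current endpoint. The tables need only modest *relative* precision, although the final absolute precision may be exponentially fine in $H$.

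The boxes shrink geometrically, and each segment starts shrinking two rounds after its predecessor. Every correction is clipped to the current box, so a segment cannot disturb its successor by more than the successor can repair. Clipping also makes a segment settle once it reaches the accuracy of $\widehat U$. This is why the approximators of the sequential construction are accurate enough.

**Examples.** A clipped update $s\mapsto s+\alpha\varphi(s,a,x)$, with $\varphi$ fixed and Lipschitz, has $L=1+O(\alpha)$. For the step size $\alpha=H^{-1/2}$, the third row gives $O(\sqrt H/\log H)$ blocks.

Discounted tabular Q-learning with bounded rewards, a fixed action set, a constant step size in $(0,1]$ and softened decisions has $L=1$. To see this, scale the table into the cube and encode the current observation by signs. The update is nonexpansive between states with the same observation. States with different observations are already at distance $2$, the diameter of the cube. Thus the fourth row applies.

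**Return.** For returns in $[0,R_{\max}]$, the closed-loop proposition of Wu et al. turns (3) into an expected-return gap of at most $R_{\max}H\epsilon$. Replacing $\epsilon$ by $\epsilon/H$ removes the factor $H$. This leaves the number of blocks unchanged and multiplies $\Xi$ by $H^{1/n}\le2k$.

## 5 Optimal Compilation Depth

### 5.1 How many layers are necessary?

For $1<L\le2$, define the *folding learner* by

$$
U_0(x)=x,\qquad U(s,a,x)=\min\{1,\,L|s-x|\},\qquad \ell(s)=(6s-3,\,0). \tag{4}
$$

Its state and records are scalars, and both actions are always legal. Its maps are exact ReLU networks with $D_0,W_0=O(1)$.

**Theorem 5.1 (Depth lower bound).** *Let $H,W\ge2$ and $B\ge4$. Suppose a softmax Transformer has $D\ge1$ layers and width $W$, with all weights, biases and positional entries bounded by $B$. If it satisfies (3) for the folding learner with $\epsilon=1/4$, then, for an absolute constant $c>0$,*

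$$
D\ \ge\ c\,\frac{H\log L}{\log(HW\log B)}.
$$

Appendix B gives the proof. For $W\le\operatorname{poly}(H)$ and $B\le\exp(\operatorname{poly}(H))$, the bound is $\Omega(1+H\log L/\log H)$. Hence, when $D_0=O(1)$, the worst-case number of layers in the third row of Table 1 is optimal up to a factor $O(\log 2k)$. For fixed $L>1$, this factor is $O(\log\log H)$.

### 5.2 When can the extra layers be removed?

For curved updates the $\log 2k$ term is negligible. Suppose $L>1$ is fixed and some coordinate of a fixed $U$ is $C^2$ and not affine along a line segment. On that segment, $\widehat U$ needs $\Omega(\delta^{-1/2})$ affine pieces and has at most $(W_0+1)^{D_0}$. Polynomial $W_0$ then forces $D_0=\Omega(H/\log H)$. So the second row of Table 1 saves a full factor of order $\log H$ in layers.

For piecewise-affine updates $D_0$ is constant, and a different correction step removes the term.

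**Theorem 5.2 (Piecewise-affine learners).** *Fix a regular learner whose maps $U_0,U,\ell$ are ReLU networks independent of $H$. For every $1\le k\le H$ and $\epsilon\in(0,1)$, there is a single-head Transformer satisfying (3) with $O(H/k)$ layers, residual width $O(k)$, and width at most $2^{O(k)}\epsilon^{-k/H}$. Its weights are bounded by a polynomial in this width bound, $H$ and $\log(1/\epsilon)$. The constants depend only on the learner.*

Appendix C gives the proof. Taking $k$ to be a small multiple of $\log W$, and applying Theorem 5.1 with $L=2$, gives the exact order.

**Corollary 5.3 (Depth-width law).** *Fix $\eta>0$ and $\epsilon\in(0,1/4]$. For large $H$ and $H^\eta\le W\le2^H$, every fixed piecewise-affine learner compiles into $O(H/\log W)$ layers of width $W$, with weights at most $\operatorname{poly}(W)$. Some such learner requires $\Omega(H/\log W)$ layers, even if weights as large as $\exp(\operatorname{poly}(W))$ are allowed.*

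## 6 Conclusion and Limitations

Every regular learner of fixed dimension can be executed with fewer than one block per turn at a small polynomial cost in width. At polynomial width, the worst-case depth is governed by $H\log L$, the logarithm of the largest possible amplification of a state error.

For general Lipschitz updates, a factor $O(D_0+\log 2k)$ separates our upper and lower bounds on layers. We close this gap only for piecewise-affine learners. The width overhead is exponential in the state dimension. As in Wu et al., the results concern expressivity in real arithmetic without layer normalization, and say nothing about training. The lower bound uses a real-valued initial record and a bound on the weights, so it does not cover finite token alphabets.

## 7 AI Use Statement

This paper and its proofs were produced by an AI system. The proofs have not been formally machine-checked.

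## Appendix A. Proof of the Depth-Width Compilation Theorem

We first build a shallow network that corrects one segment, then analyze repeated correction, and finally implement it on the prompt. Throughout,

$$
\Gamma=4L^k(L_\ell/\epsilon)^{1/n},\qquad\text{so that}\qquad \Gamma\ge4,\quad L^k/\Gamma\le\tfrac14 .
$$

We use the identity $\Lambda_{J'}+L^{J'}\Lambda_J=\Lambda_{J+J'}$, with $\Lambda_0=0$.

**Clipping and instructions.** For $\rho\ge0$, define coordinatewise

$$
[y]_\rho=\operatorname{ReLU}(y+\rho)-\operatorname{ReLU}(y-\rho)-\rho .
$$

This clips $y$ to $[-\rho,\rho]$. It is $1$-Lipschitz in $y$ and takes one hidden layer as a function of $(y,\rho)$. Since $[y]_0=0$, it also serves as a gate. Values needed later are carried through a layer by $y=\operatorname{ReLU}(y)-\operatorname{ReLU}(-y)$.

An *instruction* is a vector $u=(\alpha,\beta,a,x)$ with $a,x$ in their cubes. It is either *active*, with $(\alpha,\beta)\in\{(1,0),(0,1)\}$, or *idle*, with $u=0$. It defines a map $\mathbb R^d\to[-1,1]^d$ by

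$$
f_u(s)=[U_0(x)]_\alpha+[U([s]_1,a,x)]_\beta+[s]_{1-\alpha-\beta}. \tag{5}
$$

Substituting $\widehat U_0,\widehat U$ gives a network $\widehat f_u(s)$ in $(s,u)$, with $D_0+O(1)$ hidden layers and width $O(W_0)$. For an active instruction, $f_u$ is $L$-Lipschitz and $\widehat f_u$ has error at most $\delta$. For an idle one, $f_u$ is $1$-Lipschitz and the error is zero.

Turn $1$ has instruction $(1,0,0,x_0)$, whose map is the constant $s_1$. Turn $t\ge2$ has instruction $(0,1,a_{t-1},x_{t-1})$, whose map sends $s_{t-1}$ to $s_t$.

**Definition A.1 (Corrector).** For instructions $u_1,\dots,u_k$, of which $J$ are active, let $F_j=f_{u_j}\circ\cdots\circ f_{u_1}$ and $F=(F_1,\dots,F_k)$. A *corrector* is a ReLU network whose inputs are the instructions, a point $y\in\mathbb R^d$, a guess $z=(z_1,\dots,z_k)\in[-1,1]^{kd}$, and a radius $\rho>0$. Its output $z'\in[-1,1]^{kd}$ satisfies:

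- **(C1)** $\|z'-z\|\le\rho$ always;
- **(C2)** if $\|z-F(y)\|\le\rho$, then $\|z'-F(y)\|\le\delta\Lambda_J+\rho/(4\Gamma)$.

**Lemma A.2 (Maximum to relative precision).** *Fix integers $m,N\ge1$ and write $\omega=\rho/m$. There is a network $\operatorname{Max}$ with inputs $(c_1,\dots,c_N,\rho)$, two hidden layers and width $O(mN)$, whose output lies in $[-\rho,\rho]$ and is within $\omega$ of $[\max_v c_v]_\rho$.*

**Proof.** Put $\mu=\max_vc_v$ and compare

$$
\operatorname{Max}=-\rho+\sum_{l=-m}^{m-1}\min\Big\{\omega,\sum_v\operatorname{ReLU}(c_v-l\omega)\Big\}
$$

with

$$
[\mu]_\rho=-\rho+\sum_{l=-m}^{m-1}\min\{\omega,\operatorname{ReLU}(\mu-l\omega)\}.
$$

All summands lie in $[0,\omega]$. The two $l$-th summands both vanish if $\mu\le l\omega$, and both equal $\omega$ if $\mu\ge(l+1)\omega$. They therefore differ for at most one $l$. The first expression is a network of the stated size, because $\omega$ is linear in $\rho$ and $\min\{\omega,x\}=\omega-\operatorname{ReLU}(\omega-x)$. $\square$

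**Lemma A.3 (Shallow correction).** *There is a corrector with $D_0+O(\log 2k)$ hidden layers and width $\Xi^{O(d)}W_0$.*

**Proof.** Let $m=\lceil12kL^k\Gamma\rceil$, $\omega=\rho/m$ and $Q=[-\rho,\rho]^d$. The grid $\mathcal G=\omega\{-m,\dots,m\}^d$ has $N=(2m+1)^d$ points, each a fixed linear function of $\rho$. Define maps $Q\to Q$ by

$$
g_1(w)=[f_{u_1}(y)-z_1]_\rho,\qquad g_j(w)=[f_{u_j}(z_{j-1}+w)-z_j]_\rho\quad(j\ge2).
$$

If $\|z-F(y)\|\le\rho$, induction on $j$ shows that the outer clipping has no effect along the orbit of $0$, and

$$
g_j\circ\cdots\circ g_1(0)=F_j(y)-z_j. \tag{6}
$$

A *table with error $e$* for $g:Q\to Q$ is a map $T:\mathcal G\to Q$ with $\|T(v)-g(v)\|\le e$ on $\mathcal G$. Using $kN$ parallel copies of $\widehat f$, we obtain tables for all the $g_j$. Their error is $\delta$ at active indices and $0$ at idle ones.

*Lookup.* Let $g$ be $K$-Lipschitz with $K\ge1$, and let $T$ be a table for $g$ with error $e$. Given $w\in Q$ and a coordinate $i$, set

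$$
c_v=T_i(v)-2m\sum_{l=1}^d\operatorname{ReLU}(|w_l-v_l|-\omega),\qquad v\in\mathcal G.
$$

This takes one hidden layer, since $\operatorname{ReLU}(|x|-\omega)=\operatorname{ReLU}(x-\omega)+\operatorname{ReLU}(-x-\omega)$. We bound $\mu=\max_vc_v$ with three observations.

- Some $v$ has $\|w-v\|\le\omega$. For it, $c_v=T_i(v)\ge\max\{-\rho,\ g_i(w)-e-K\omega\}$.
- If $\|w-v\|<2\omega$, then $c_v\le T_i(v)\le g_i(w)+e+2K\omega$.
- If $\|w-v\|\ge2\omega$, then $c_v\le\rho-2m\omega=-\rho\le g_i(w)$.

Thus $\mu\in[-\rho,\rho]$ and $|\mu-g_i(w)|\le e+2K\omega$. Applying Lemma A.2 in each coordinate gives a network $\operatorname{Look}$ with three hidden layers, width $O(dmN)$ and values in $Q$, such that

$$
\|\operatorname{Look}(T,w)-g(w)\|\le e+3K\omega. \tag{7}
$$

*Composition.* The composite of $i$ consecutive maps $g_j$, with $J$ active indices among them, is $L^J$-Lipschitz. For such composites we maintain tables with error

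$$
e(i,J)=\delta\Lambda_J+3(i-1)L^i\omega .
$$

The initial tables satisfy this with $i=1$. Let $T$ belong to an interval with parameters $(i,J)$, and $T'$ to the immediately following interval with parameters $(i',J')$. By (7), the table $v\mapsto\operatorname{Look}(T',T(v))$ for their union has error at most

$$
e(i',J')+3L^{J'}\omega+L^{J'}e(i,J)\le e(i+i',J+J').
$$

Now run a doubling scan. After stage $q$, index $j$ holds a table for the last $\min\{j,2^q\}$ maps ending at $j$. When $j>2^{q-1}$, this table is formed from the previous tables at $j-2^{q-1}$ and $j$. After $\lceil\log_2k\rceil$ stages, index $j$ holds a table $T^{(j)}$ for $g_j\circ\cdots\circ g_1$. With $J$ now the total number of active instructions, its error is at most

$$
\delta\Lambda_J+3kL^k\omega\le\delta\Lambda_J+\rho/(4\Gamma).
$$

*Output.* Set $z'_j=[z_j+T^{(j)}(0)]_1$. Clipping is nonexpansive and fixes both $z_j$ and $F_j(y)$. So $T^{(j)}(0)\in Q$ gives (C1), and (6) gives (C2).

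Each stage performs at most $kN$ lookups in parallel. The total width is therefore $O(kNW_0+kdmN^2)$. This is $\Xi^{O(d)}W_0$, since $2m+1\le25\Xi^2$ and $\Xi\ge2k$. $\square$

**Refinement schedule.** Fix a history and a turn $t\le H$. For $1\le b\le\lceil t/k\rceil$, let $t_b=\min\{bk,t\}$. Segment $b$ consists of the $J_b=t_b-(b-1)k$ instructions of turns $(b-1)k+1,\dots,t_b$, followed by idle instructions up to length $k$. Write $F^{(b)}$ for its map from Definition A.1. Then $F^{(1)}$ is constant with last component $s_{t_1}$, and $F^{(b)}_k(s_{t_{b-1}})=s_{t_b}$ for $b\ge2$.

Start from $z_b^0=0$. In round $r\ge1$, obtain $z_b^r$ by applying a corrector to the guess $z_b^{r-1}$, with

$$
y_b^r=z_{b-1,k}^{r-1},\qquad \rho_b^r=2\min\{1,\Gamma^{2b-r}\}. \tag{8}
$$

For $b=1$, the points $y_1^r$ are arbitrary.

**Lemma A.4 (Convergence of clipped refinement).** *For any corrector and every segment $b$,*

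$$
\|z_{b,k}^{3n}-s_{t_b}\|\le\frac{7\epsilon}{16L_\ell}.
$$

**Proof.** *Local error.* Fix $b$, and abbreviate $\rho^r=\rho_b^r$, $\nu=\delta\Lambda_{J_b}$ and $e^r=\|z_b^r-F^{(b)}(y_b^r)\|$. For $r>2b$ and $b\ge2$, property (C1) for segment $b-1$ gives

$$
\|y_b^r-y_b^{r-1}\|\le\rho_{b-1}^{r-1}=\rho^r/\Gamma.
$$

Since $F^{(b)}$ is $L^k$-Lipschitz,

$$
\|z_b^{r-1}-F^{(b)}(y_b^r)\|\le e^{r-1}+\rho^r/4\qquad(r>2b). \tag{9}
$$

This also holds for $b=1$, because $F^{(1)}$ is constant.

Let $r_0$ be the first $r>2b$ with $\rho^r<2\nu$. We claim that

$$
e^r\le\nu+\rho^{r+1}/4\qquad\text{for }2b\le r<r_0 .
$$

At $r=2b$ the radius is $2$, the diameter of the cube, so (C2) applies and gives the claim. For $2b<r<r_0$, the induction hypothesis bounds (9) by $\nu+\rho^r/2\le\rho^r$. Thus (C2) applies again.

For $r\ge r_0$, (9) and (C1) give $e^r\le e^{r-1}+\frac54\rho^r$. Summing the geometric series, with $\Gamma\ge4$ and $\rho^{r_0}<2\nu$, yields

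$$
e^r\le\nu+\tfrac14\cdot2\nu+\tfrac54\cdot\tfrac43\cdot2\nu<5\nu .
$$

Put $R=3n>2b$. In either case,

$$
e^R\le5\delta\Lambda_{J_b}+\rho_b^R/16. \tag{10}
$$

*Global error.* Let $E_b=\|z_{b,k}^R-s_{t_b}\|$. We show by induction that $E_b\le5\delta\Lambda_{t_b}+\rho_b^R/4$. For $b=1$ this follows from (10).

For $b\ge2$, property (C1) gives $\|y_b^R-s_{t_{b-1}}\|\le E_{b-1}+\rho_{b-1}^R$. Also $L^k\rho_{b-1}^R=L^k\rho_b^R/\Gamma^2\le\rho_b^R/16$. Hence

$$
E_b\le5\delta\Lambda_{J_b}+\frac{\rho_b^R}{16}+L^{J_b}\Big(5\delta\Lambda_{t_{b-1}}+\frac54\rho_{b-1}^R\Big)\le5\delta\Lambda_{t_b}+\frac{9}{64}\rho_b^R ,
$$

which completes the induction. Finally, $5\delta\Lambda_{t_b}\le5\epsilon/(16L_\ell)$ and $\rho_b^R\le2\Gamma^{-n}\le\epsilon/(2L_\ell)$. $\square$

**Routing.** Suppose each position $i$ stores an integer label $\kappa_i$, its square, an integer target $p_i$, and the constant $1$. The standard quadratic score

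$$
C(2p_i\kappa_j-\kappa_j^2)=Cp_i^2-C(\kappa_j-p_i)^2
$$

is a query-key inner product. The corresponding *ideal head* averages uniformly over the positions $j\le i$ whose labels are nearest to $p_i$. All other scores are smaller by at least $C$. Since there are fewer than $4H$ tokens, the softmax weights are within $8He^{-C}$ of the ideal weights in $\ell_1$. We first describe the network with ideal heads.

**Token coordinates.** The $\mathtt{ACT}$ token of turn $t$ is at position $4t-1$. Write $t=(b-1)k+j$ with $1\le j\le k$. Its positional vector contains:

- the $O(1)$ labels, squares and targets used below, and the constant $1$;
- the flags $(\alpha,\beta)$ of its instruction;
- the one-hot vector $o\in\{0,1\}^k$ of $j$;
- a radius $\rho=2$ and a counter $c=2b-1$.

Other tokens carry their labels, squares and the constant, with zeros in the remaining tags. Every token has separate record and action coordinates. It also has initially empty slots for $O(k)$ instructions, the guess $z$, the point $y$ and the logits. This gives the stated residual width. Labels and targets are never overwritten.

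**Collecting a segment.** Blocks 1 and 2 use positions as labels. They copy the record at position $4t-3$ and the action at position $4t-4$. For $t=1$, the second head reads the zero action coordinates at position $1$. The feed-forward part of block 2 forms the instruction $u$ of turn $t$ and writes $([u]_{o_1},\dots,[u]_{o_k})$, placing $u$ in slot $j$.

In block 3, the label is $b$ on the $\mathtt{ACT}$ tokens of segment $b$ and $0$ on tokens of other types. The target is $b$. The head returns a vector $\bar u$ equal to $1/j$ times the list of the segment's first $j$ instructions, padded with zeros. The feed-forward part recovers the list as $\sum_{i=1}^k i\,[\bar u]_{o_i}$, using width $O(k^2W_0)$.

**The tied block.** Its head uses positions as labels and has target $4(b-1)k-1$. For $b\ge2$, it copies $z_k$ from the last $\mathtt{ACT}$ token of the preceding segment into the slot $y$. For $b=1$, the copied value is irrelevant.

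The feed-forward part replaces $z$ by the corrector's output, clears $y$, and updates

$$
(\rho,c)\leftarrow\big(\max\{\rho/\Gamma,\ 2\min\{1,c\}\},\ c-1\big).
$$

In round $r$ the counter equals $2b-r$, so the radius equals $\rho_b^r$. Thus, for every $t$, the $\mathtt{ACT}$ tokens of turns $t_1,t_2,\dots,t$ carry out exactly the iteration (8). We apply this block $3n$ times. One further block writes $\widehat\ell(z_k)$ into the logit slot, for a total of $3n+4$ blocks.

**Accumulated error.** By Lemma A.4, the ideal logits are within $\epsilon/16+7\epsilon/16=\epsilon/2$ of $\ell(s_t)$.

Let $D$ and $W$ be the number of layers and the width, and let $B\ge2$ bound all parameters other than the score scale. Attention weights depend only on position, so each attention sublayer acts linearly on the contents. All activations, and the Lipschitz constants in the contents of all compositions of sublayers, are at most $(WB)^{O(D)}$. Replacing the ideal heads by softmax heads one at a time therefore changes the logits by at most $He^{-C}(WB)^{O(D)}$. Some $C=O(D\log(WB)+\log(H/\epsilon))$ makes this at most $\epsilon/2$. This choice and the explicit formulas above give the weight bound.

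On any common legal action set, $\operatorname{TV}(\operatorname{softmax}v,\operatorname{softmax}v')\le\|v-v'\|$. This proves (3) and Theorem 4.1. $\square$

## Appendix B. Proof of the Depth Lower Bound

By decreasing $c$, we may assume $H\log_2L\ge8$ and $D\le H$, since the claim is immediate otherwise.

**An oscillating family of histories.** Let $j=\lceil1/\log_2L\rceil$, so that $L^j\ge2$ and $j\le2/\log_2L$. In (4), one record equal to $1/2$ followed by $j-1$ records equal to $0$ transforms the state by

$$
\phi(s)=\min\{1,L^j|s-\tfrac12|\}.
$$

This map has $\phi(0)=\phi(1)=1$ and $\phi(\tfrac12)=0$. Repeat these $j$ records $q=\lfloor(H-1)/j\rfloor$ times, and note that $q\ge H\log_2L/8$. Fix all actions, and let $x_0=x$ vary in $[0,1]$. The state at turn $qj+1\le H$ is the iterate $\phi^{q}(x)$.

A continuous function passes through $1/2$ between a point where it is $0$ and a point where it is $1$. By induction, $\phi^q$ takes the values $1$ and $0$ alternately at $2^q+1$ increasing points. At these points, the learner's probability of the first action is alternately above $0.95$ and below $0.05$. The Transformer's probability is then alternately above $0.7$ and below $0.3$. So its logit difference is alternately above $0.8$ and below $-0.8$.

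**Bounds on the computation.** Write the Transformer as at most $2D+2$ stages, with at most $2W$ coordinates per token. Each stage is a position-wise affine map, a ReLU on some coordinates, or a residual attention sublayer. Put $P=HWB$.

Attention outputs are convex combinations of values. Each stage therefore maps a ball of radius $R\ge1$ about the origin into the ball of radius $P^{O(1)}R$. Also, softmax is $2$-Lipschitz from $\ell_\infty$ to $\ell_1$. Hence there is $M=P^{O(D)}$ with the following property. For every $x$, on the unit ball around the true input of any stage, all coordinates, values and scores are bounded by $M$, and the stage is $M$-Lipschitz.

**Rational replacements.** Newman's theorem (1964) states that, for $0<\xi<1/2$, some rational function of degree $O(\log^2(1/\xi))$ is within $\xi$ of $|v|$ on $[-1,1]$. Let $\tau\ge\max\{3,\log M\}$. Rescaling gives a rational function $r$ of degree $O(\tau^2)$ within $e^{-3\tau}$ of ReLU on $[-2M-\tau,2M+\tau]$. We replace every ReLU by $r$.

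For attention, take a Taylor polynomial $p$ of degree $O(\tau)$ within $e^{-\tau}/2$ of $\exp$ on $[-\tau-1,\tau+1]$, and define

$$
E(v)=p\big(r(v+\tau)-r(v-\tau)-\tau\big).
$$

This function has degree $O(\tau^3)$. For $|v|\le2M$,

$$
|E(v)-\exp([v]_\tau)|\le\tfrac12e^{-\tau}+2e^{\tau+1}e^{-3\tau}\le e^{-\tau},
$$

and in particular $E(v)\ge0$.

For scores $\sigma_l$, the attention weight of position $i$ is $1/(1+\sum_{l\ne i}\exp(\sigma_l-\sigma_i))$. Clipping all the differences to $[-\tau,\tau]$ changes it by at most $4He^{-\tau}$. Indeed, if some difference exceeds $\tau$, both weights are at most $e^{-\tau}$. Otherwise the two denominators are at least $1$ and differ by at most $4He^{-\tau}$. Replacing the clipped exponentials by $E$ changes the weight by at most another $4He^{-\tau}$. We use the resulting rational weights.

Each replaced stage differs from the true one by at most $P^{O(1)}Me^{-\tau}$ on the unit ball above. As long as the accumulated error is at most $1$, one stage multiplies it by at most $M$ and adds this amount. A choice of $\tau=O(D^2\log P)$ therefore keeps every intermediate and final error below $1/4$.

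The replaced network's logit difference is thus a rational function of $x$, continuous on $[0,1]$, and within $1/2$ of the true logit difference. It changes sign at least $2^q$ times, so its degree is at least $2^q$.

**Degree count.** The degree of a sum, product or quotient of univariate rational functions is at most the sum of their degrees. Degrees multiply under composition. Each stage therefore multiplies the largest degree among all token coordinates by at most $(HW\tau)^{O(1)}$, and

$$
2^q\le(HW\tau)^{O(D)}.
$$

Since $D\le H$, we have $\log(HW\tau)=O(\log(HW\log B))$. Together with $q\ge H\log_2L/8$, this proves Theorem 5.1. $\square$

## Appendix C. Constant-Depth Correction for Piecewise-Affine Learners

Lemma A.4 and the Transformer implementation apply to any corrector. Apart from the corrector and the fixed network $\ell$, each block uses $O(1)$ hidden layers of width $O(k^2)$. It therefore suffices to build a corrector with $O(1)$ hidden layers and width $2^{O(k)}\Gamma$, because $\Gamma\le2^{O(k)}\epsilon^{-k/H}$.

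**Activation patterns.** The map (5) is now a fixed ReLU network in $(s,u)$. Consider one coordinate $\psi$ of one $F_j$, as a function of $w=(y,u_1,\dots,u_k)$. It is computed by $S=O(k)$ ReLU units, which we order topologically. Each preactivation, and the output, is affine in $w$ and the outputs of earlier units. The coefficients are bounded by a constant $\beta_0$ depending only on the learner.

For a pattern $\sigma\in\{0,1\}^S$, replace the activation of unit $i$ by $p\mapsto\sigma_ip$. The preactivations $p_i^\sigma(w)$ and the output $A^\sigma(w)$ become affine in $w$, with coefficients $2^{O(k)}$. The violation of the pattern at unit $i$ is

$$
v_i^\sigma=|\operatorname{ReLU}(p_i^\sigma)-\sigma_ip_i^\sigma|=\operatorname{ReLU}\big((1-2\sigma_i)p_i^\sigma\big).
$$

Let $\Delta_i$ be the absolute difference between the outputs of unit $i$ in the true and the modified network. Then

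$$
\Delta_i\le v_i^\sigma+\beta_0\sum_{l<i}\Delta_l,
\qquad\text{so}\qquad
\sum_i\Delta_i\le(1+\beta_0)^{S-1}\sum_iv_i^\sigma.
$$

With $K=(1+\beta_0)^S$, this gives $|A^\sigma-\psi|\le K\sum_iv_i^\sigma$. For the true activation pattern at $w$, all violations vanish. Consequently

$$
\psi(w)=\max_{\sigma\in\{0,1\}^S}c_\sigma(w),\qquad c_\sigma=A^\sigma-K\sum_iv_i^\sigma . \tag{11}
$$

Each $c_\sigma$ is a network with one hidden layer and $O(k)$ units.

**The corrector.** Let $\zeta$ be the coordinate of the guess $z$ that corresponds to $\psi$. Apply Lemma A.2, with $m=\lceil4\Gamma\rceil$, to the $2^S$ numbers $c_\sigma(w)-\zeta$. Output $[\zeta+\operatorname{Max}]_1$.

Since $|\operatorname{Max}|\le\rho$, property (C1) holds. If $|\psi-\zeta|\le\rho$, then (11) and Lemma A.2 show that the output is within $\rho/m\le\rho/(4\Gamma)$ of $\psi$. This gives (C2).

Treating all $kd$ coordinates in parallel takes four hidden layers and width $O(kd\,2^S(k+m))=2^{O(k)}\Gamma$. This proves Theorem 5.2. $\square$
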